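\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,bbm,bm}
\usepackage[authoryear,round]{natbib}

\newcommand{\T}{\intercal}
\newcommand{\pn}{\mathbb{P}_{n}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\hb}{\widehat{\beta}_n}
\newcommand{\hS}{\widehat{\Sigma}_n}
\newcommand{\hG}{\widehat{\mathbb{G}}_n}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\begin{center}
\textbf{\large A short proof of coverage for the adaptive projection interval}\\[4pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
In this note we give a short proof of the theorem of Laber and Qian that
their adaptive projection interval covers the population-optimal
generalization error under local alternatives. By the Cauchy--Schwarz
inequality, all classifiers in a Wald ellipsoid agree wherever the pretest
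rejects. Coverage therefore reduces to that of a binomial proportion, and
no empirical process theory is required. The same inequality shows that
the adaptive and standard projection intervals are the same set for all
large $n$. The original proof tacitly uses a variance condition and a
centering condition. We make both explicit and show by example that the
theorem is false if either is omitted. Two of the original assumptions turn
out to be unnecessary.
\end{abstract}

\section{Introduction}

The misclassification rate of a linear rule can jump as its coefficients
vary. As a result, inference for the error of a population-optimal rule is
a nonregular problem even when the coefficients are easy to estimate
\citep{LM11,HP12,L14}. A projection interval deals with this by forming an
interval for each fixed coefficient vector and taking the union over a
confidence set \citep{BB94,R04}. \citet{LQ18} combined this construction
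with the pretest of \citet{LM11}, so that the coefficients vary only at
inputs near the decision boundary. Their main result, Theorem 2.3, asserts
that this adaptive interval has nominal coverage under moving parameter
asymptotics.

Their proof, the only one we know of, rests on a central limit theorem for
the pretested error estimate (their Lemma 2.2). That lemma involves a
three-term decomposition, consistency of the pretest, a dominated
convergence step for a term scaled by $\sqrt n$, and empirical process
arguments for estimated functions \citep[Lemma 19.24]{V98}. We replace it
with a one-line deterministic inequality, which shows that the pretest does
not change the estimate at all on the confidence ellipsoid. The inequality
is the one behind the simultaneous intervals of \citet{S53}, and the fact
that nearby linear rules agree outside a band is familiar from active
learning \citep{BBZ07}. The concluding union bound is that of
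\citet{BB94}, as in the original proof. Our contribution is the observation
that these make any asymptotic analysis of the pretest unnecessary.

In Section 2, we define the intervals and state the results, including two
conditions without which the original statement fails. In Section 3, we
apply the same inequality to decision problems. Section 4 is a brief
discussion. The complete proof of the theorem occupies Appendices A.1 and
A.2.

\section{Projection intervals in classification}

Let $P$ be the distribution of a pair
$(\bX,Y)\in\mathbb{R}^p\times\{-1,1\}$. For each $n$ we observe $n$
independent draws from a distribution $P_n$ near $P$, with empirical
distribution $\pn$. Let $\beta^*$, $\beta_n^*$, and $\hb$ minimize the mean
of $(Y-\bX^\T\beta)^2$ under $P$, $P_n$, and $\pn$, respectively. Write
\[
M(\beta)=P\one\{Y\bX^\T\beta<0\},
\]
and define $M_n(\beta)$ and $\widehat M_n(\beta)$ in the same way using
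$P_n$ and $\pn$. The target of inference is $m_n\triangleq M_n(\beta_n^*)$.
With $H=P\bX\bX^\T$ and $\widehat H_n=\pn\bX\bX^\T$, put
\[
\Sigma(\beta)=H^{-1}P\{(Y-\bX^\T\beta)^2\bX\bX^\T\}H^{-1},\qquad
\hS=\widehat H_n^{-1}\pn\{(Y-\bX^\T\hb)^2\bX\bX^\T\}\widehat H_n^{-1}.
\]
The function $\psi=H^{-1}\bX(Y-\bX^\T\beta^*)$ has mean zero and covariance
$\Sigma(\beta^*)$ under $P$. We use the first three assumptions of
\citet{LQ18}.
\begin{itemize}
\item[(A1)] $P\|\bX\|^2<\infty$.
\item[(A2)] For every $\beta$ near $\beta^*$, the matrix $\Sigma(\beta)$
exists and is positive definite.
\item[(A3)] For some $\ell\in\mathbb{R}^p$ and some real-valued function
$v_\ell$,
\[
\int\Big[\sqrt n\,(dP_n^{1/2}-dP^{1/2})-\tfrac12v_\ell\,dP^{1/2}\Big]^2\to0,
\qquad \sqrt n(\beta_n^*-\beta^*)\to\ell,
\]
and $\sup_nP_n\|\bX\|^2<\infty$.
\end{itemize}

\subsection{The standard and adaptive intervals}

Fix $\alpha,\eta>0$ with $\omega=\alpha+\eta<1$. Define the Wald and
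pretest statistics
\[
D_n(\beta)=n(\hb-\beta)^\T\hS^{-1}(\hb-\beta),\qquad
T_n(\bx)=\frac{(\bx^\T\hb)^2}{\bx^\T\hS\bx},
\]
where $T_n(0)=0$, and $D_n\equiv\infty$ if $\hS$ is singular or undefined.
The confidence ellipsoid is
$\mathfrak F_n=\{\beta:D_n(\beta)\le\kappa_n\}$. The usual critical value
is $\kappa_n=\chi^2_{p,1-\eta}$. \citet{LQ18} print $\chi^2_{n,1-\eta}$,
presumably a misprint, and we treat both.

Given thresholds $\lambda_n>0$, the pretested estimate of the error is
\[
\hG(\hb,\beta)=\pn\Big[\one\{Y\bX^\T\hb<0\}\one\{T_n(\bX)>\lambda_n\}
+\one\{Y\bX^\T\beta<0\}\one\{T_n(\bX)\le\lambda_n\}\Big].
\]
This is the average of a binary variable, so the plug-in variance is
$\hG(1-\hG)$. For $q\in[0,1]$, let $I_n(q)$ be the closed interval with
endpoints
\[
q\pm z_{1-\alpha/2}\sqrt{\{q(1-q)+\epsilon_n\}/n},
\]
where $z_{1-\alpha/2}$ is a standard normal quantile and
$0\le\epsilon_n\to0$ are constants. The standard and adaptive projection
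intervals are
\[
\mathfrak P_{n,1-\omega}=\bigcup_{\beta\in\mathfrak F_n}
I_n\{\widehat M_n(\beta)\},\qquad
\mathfrak J_{n,1-\omega}=\bigcup_{\beta\in\mathfrak F_n}
I_n\{\hG(\hb,\beta)\}.
\]
The intervals of \citet{LQ18} have $\epsilon_n=0$. Allowing $\epsilon_n>0$
costs nothing in the proof and protects against a vanishing variance.

The next lemma holds for every data set and takes the place of their
Lemma 2.2.

\begin{lem}\label{lem}
If $D_n(\beta)\le n\lambda_n$, then $\hG(\hb,\beta)=\widehat M_n(\beta)$.
In particular, $\mathfrak J_{n,1-\omega}=\mathfrak P_{n,1-\omega}$ whenever
$\kappa_n\le n\lambda_n$.
\end{lem}

\subsection{Coverage of $M_n(\beta_n^*)$}

Two steps of the original proof do not follow from its stated assumptions.
It studentizes a normal limit whose variance may vanish, and it takes the
limit of $\sqrt n(\hb-\beta_n^*)$ to have mean zero. We record what is
needed for these steps, writing $s_n^2=m_n(1-m_n)+\epsilon_n$.
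\begin{itemize}
\item[(B1)] $ns_n^2\to\infty$ along those $n$ for which $s_n>0$.
\item[(B2)] Either $\kappa_n=\chi^2_{n,1-\eta}$, or
$\kappa_n=\chi^2_{p,1-\eta}$ and $\ell=P\psi v_\ell$.
\end{itemize}

\begin{thm}\label{thm}
Assume (A1)--(A3), (B1)--(B2), and $n\lambda_n\to\infty$. Then
\[
P_n\{M_n(\beta_n^*)\in\mathfrak J_{n,1-\omega}\}\ge1-\omega+o(1),
\]
and the same bound holds for $\mathfrak P_{n,1-\omega}$.
\end{thm}

\noindent
No restriction is placed on the mass on or near the decision boundary.
\citet{LQ18} also assume that $\lambda_n\to0$ and, as their (A4), that
$\bX^\T\hS\bX$ is bounded away from zero. We need neither.

Conditions (B1) and (B2) exclude no case in which the two original steps
are justified. Condition (B1) is weaker than requiring the variance in
their limit theorem to stay away from zero, and $\ell=P\psi v_\ell$ is
equivalent to the centering they assert. Moreover:
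\begin{itemize}
\item[(i)] (B1) holds if $M(\beta^*)>0$, and it holds for every $P_n$ if
$n\epsilon_n\to\infty$;
\item[(ii)] $\ell=P\psi v_\ell$ holds if $\sup_nP_n\|\bX\|^4<\infty$.
\end{itemize}
These claims are checked in Appendix A.3. Thus, with the critical value as
printed and, say, $\epsilon_n=n^{-1/2}$, coverage holds under (A1)--(A3)
alone.

In general, however, neither condition can be deleted. Appendix A.4 gives
two examples that satisfy all the original assumptions. In the first, only
(B1) fails, and coverage tends to zero for either critical value. In the
second, only (B2) fails, and limiting coverage can be made arbitrarily
small. The original statement therefore cannot be proved without some
qualification.

\section{Projection intervals in decision making}

\citet{LQ18} also suggest an adaptive projection interval for the mean
outcome of a treatment rule $\mathrm{sign}(\bx_1^\T\beta_1)$, where $\bx_1$
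is a feature vector. With treatment $A\in\{-1,1\}$, outcome
$Y\in\mathbb{R}$, and propensity score $\pi$, the interval for a fixed rule
is computed from the summands
\[
Y_i\,\one\{A_i\bX_{1,i}^\T\beta_1>0\}/\pi(A_i;\bX_i).
\]
Let $\widehat R_n$ be a positive definite estimate of the asymptotic
covariance of $\widehat\beta_{1,n}$. The analog of the construction above
replaces $\beta_1$ by $\widehat\beta_{1,n}$ wherever
$n(\bx_1^\T\widehat\beta_{1,n})^2/\bx_1^\T\widehat R_n\bx_1$ exceeds a
threshold $\varrho_n$. The proof of Lemma \ref{lem} is pointwise in $\bx$,
so this replacement changes no summand when
\[
n(\widehat\beta_{1,n}-\beta_1)^\T\widehat R_n^{-1}
(\widehat\beta_{1,n}-\beta_1)\le\varrho_n.
\]
Hence the adaptive and standard unions over a Wald ellipsoid again coincide
once $\varrho_n$ reaches its critical value.

\section{Discussion}

We showed that the adaptive projection interval is valid for the same
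reason as the standard one: the union contains a binomial interval at the
nonrandom point $\beta_n^*$ with asymptotic probability at least $1-\eta$.
The pretest was introduced to reduce conservatism. Lemma \ref{lem} shows
that, with the usual ellipsoid, it can do so only while
$n\lambda_n<\chi^2_{p,1-\eta}$, which under $n\lambda_n\to\infty$ happens
for finitely many $n$. We have not studied thresholds that stay below this
level. The bound-based intervals of \citet{LM11} take a supremum over all
of $\mathbb{R}^p$, so this conclusion does not apply to them.

\appendix
\section{Appendix: proofs and examples}

\subsection{Proof of Lemma \ref{lem}}

If $T_n(\bx)>\lambda_n$, the Cauchy--Schwarz inequality gives
\[
(\bx^\T\beta-\bx^\T\hb)^2\le(\bx^\T\hS\bx)\,D_n(\beta)/n
\le\lambda_n\,\bx^\T\hS\bx<(\bx^\T\hb)^2 .
\]
So $\bx^\T\beta$ and $\bx^\T\hb$ have the same nonzero sign. We may
therefore replace $\one\{Y\bX^\T\hb<0\}$ by $\one\{Y\bX^\T\beta<0\}$ in the
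definition of $\hG(\hb,\beta)$, which gives $\widehat M_n(\beta)$. \qed

\subsection{Proof of Theorem \ref{thm}}

Put $\widehat m_n=\widehat M_n(\beta_n^*)$. If
$D_n(\beta_n^*)\le\min(\kappa_n,n\lambda_n)$, then
$\beta_n^*\in\mathfrak F_n$, and by Lemma \ref{lem} both projection
intervals contain $I_n(\widehat m_n)$. Each of them thus misses $m_n$ with
probability at most
\begin{equation}\label{union}
P_n\{m_n\notin I_n(\widehat m_n)\}
+P_n\{D_n(\beta_n^*)>\min(\kappa_n,n\lambda_n)\}.
\end{equation}
These are the error probabilities of a binomial interval and of a least
squares ellipsoid. It remains to carry out the routine checks that they are
at most $\alpha+o(1)$ and $\eta+o(1)$.

\medskip\noindent\emph{The binomial interval.}
Since $\beta_n^*$ is nonrandom, $n\widehat m_n$ is
$\mathrm{Binomial}(n,m_n)$. If $s_n=0$, then $\widehat m_n=m_n$ almost
surely and the first term of (\ref{union}) is zero. For the other $n$, the
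variable $\xi_n=\sqrt n(\widehat m_n-m_n)/s_n$ has variance at most one and
is a sum of independent centered terms bounded by $(ns_n^2)^{-1/2}\to0$. It
is therefore tight, and by Lindeberg's theorem each subsequential limit is
$\mathrm{Normal}(0,\tau^2)$ with $0\le\tau\le1$. Because $q(1-q)$ is
$1$-Lipschitz on $[0,1]$, the estimate
$\widehat s_n^{\,2}=\widehat m_n(1-\widehat m_n)+\epsilon_n$ satisfies
\[
|\widehat s_n^{\,2}/s_n^2-1|\le|\xi_n|(ns_n^2)^{-1/2}\to0
\]
in probability. Hence the first term is
$P_n\{|\xi_n|>z_{1-\alpha/2}\,\widehat s_n/s_n\}\le\alpha+o(1)$.

\medskip\noindent\emph{The ellipsoid.}
By (A2), $(Y-\bX^\T\beta)\bX\in L^2(P)$ for all $\beta$ near $\beta^*$.
Taking differences in each coordinate of $\beta$ shows that
$P\|\bX\|^4<\infty$. Under $P$, the normal equations give
\[
\sqrt n(\hb-\beta^*)=\widehat H_n^{-1}H\sqrt n\,\pn\psi
=\sqrt n\,\pn\psi+o_P(1).
\]
Also $\hS=\Sigma(\beta^*)+o_P(1)$, since $\hS$ is a continuous function of
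sample moments of order at most four.

To pass to $P_n$ we use Le Cam's first and third lemmas in the following
form (\citealp[Lemma 3.10.11]{VW96}; \citealp[Examples 6.5 and 6.7]{V98}).
If the integral in (A3) tends to zero, then statistics that tend to zero in
probability under $P$ also do so under $P_n$, and
$\sqrt n\,\pn f\leadsto\mathrm{Normal}(Pfv_\ell,Pff^\T)$ under $P_n$ for
each fixed $f$ with $Pf=0$ and $P\|f\|^2<\infty$. Taking $f=\psi$, we find
that under $P_n$, $\hS\to\Sigma(\beta^*)$ in probability and
\begin{equation}\label{ols}
\sqrt n(\hb-\beta_n^*)\leadsto
\mathrm{Normal}\{P\psi v_\ell-\ell,\ \Sigma(\beta^*)\}.
\end{equation}
Thus $D_n(\beta_n^*)$ is bounded in probability, and it converges in law to
$\chi^2_p$ if $\ell=P\psi v_\ell$. As $n\lambda_n\to\infty$, the second
term of (\ref{union}) tends to $0$ in the first case of (B2) and to $\eta$
in the second. \qed

\subsection{Verification of (B1) and (B2)}

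This subsection and the next are not used in the proof of Theorem
\ref{thm}.

\medskip\noindent\emph{The variance condition.}
The limiting variance $\rho^2(\beta^*,\beta)$ of \citet{LQ18} is the
variance under $P$ of the binary variable
\[
g_\beta=\one\{Y\bX^\T\beta^*<0\}+\one\{Y\bX^\T\beta<0,\ \bX^\T\beta^*=0\}.
\]
Now $g_{\beta_n^*}-\one\{Y\bX^\T\beta_n^*<0\}\to0$ pointwise, and
$P_n\to P$ in total variation. So $Pg_{\beta_n^*}-m_n\to0$, and hence
$\rho^2(\beta^*,\beta_n^*)-s_n^2\to0$. Thus
$\liminf_n\rho^2(\beta^*,\beta_n^*)>0$ implies (B1). In this case any
estimator with
$\widehat\rho_n^{\,2}(\beta_n^*)-\rho^2(\beta^*,\beta_n^*)\to0$ in
probability may replace our plug-in variance, since the proof uses only
$\widehat s_n/s_n\to1$.

For (i), note that
$\rho^2(\beta^*,\beta)\ge M(\beta^*)\,P(Y\bX^\T\beta^*>0)$ for all $\beta$.
If $M(\beta^*)>0$, then $PY\bX^\T\beta^*=P(\bX^\T\beta^*)^2>0$, so this
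lower bound is positive. The other part of (i) follows from
$s_n^2\ge\epsilon_n$.

\medskip\noindent\emph{The centering condition.}
By (\ref{ols}), the limit of $\sqrt n(\hb-\beta_n^*)$ is centered exactly
when $\ell=P\psi v_\ell$. Claim (ii) is a standard computation. Let $r_n$
and $r$ be root densities of $P_n$ and $P$ with respect to a common
probability measure, and let $f$ be an entry of $\psi$ or of $\bX\bX^\T$.
With bounded fourth moments, $f(r_n+r)$ is bounded in $L^2$. It converges
to $2fr$ in measure, and hence weakly. Therefore
\[
\sqrt n(P_n-P)f=\int\sqrt n(r_n-r)\,f(r_n+r)\to Pfv_\ell,
\]
and so
$\sqrt n(\beta_n^*-\beta^*)=(P_n\bX\bX^\T)^{-1}H\sqrt n\,P_n\psi
\to P\psi v_\ell$.

\subsection{Failure of coverage without (B1) or (B2)}

Take $\epsilon_n=0$, $\lambda_n\to0$, and $n\lambda_n\to\infty$. Both
examples have the form $P_n=(1-n^{-3})P+n^{-3}Q_n$. The integral in (A3)
then tends to zero with $v_\ell=0$, and samples of size $n$ from $P_n$ and
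$P$ can be coupled to agree with probability at least $1-n^{-2}$.

In both examples $\bX$ is bounded under $P$, $H$ is invertible, and the
residuals $Y-\bX^\T\beta$ are almost surely nonzero for $\beta$ near
$\beta^*$. So (A1) and (A2) hold. Since $\|\bX\|\ge1$ and
$\hS\to\Sigma(\beta^*)$ almost surely under the coupling, (A4) holds for
all large $n$. The original form of (A3) also asks that some sequence exist
for every direction $h\in\mathbb{R}^p$; for this one may take
$\{1+n^{-1/2}h^\T\Sigma(\beta^*)^{-1}\psi\}\,dP$.

\medskip\noindent\emph{Without (B1).}
This example is the familiar failure of the Wald interval near zero
\citep{BCD01}. Under $P$, let $Y$ be uniform on $\{-1,1\}$ and let $X=YU$,
with $U\sim\mathrm{Uniform}[1,2]$ independent of $Y$. Let $Q_n$ be the law
of $(X,-Y)$. Then $\beta^*=9/14$ and $\beta_n^*=(1-2n^{-3})\beta^*$, so
(A3) and (B2) hold with $\ell=0$. For $n\ge2$ we have $m_n=n^{-3}>0$.

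The statistic $T_n(x)=\hb^2/\hS$ does not depend on $x\neq0$ and has a
positive limit. With probability tending to one, therefore, the pretest
rejects at every observation and $\hb$ classifies every observation
correctly. On this event $\mathfrak J_{n,1-\omega}=\{0\}$ for either choice
of $\kappa_n$, so the coverage tends to zero.

\medskip\noindent\emph{Without (B2).}
Here we move a moment with a remote point mass, as in \citet{BS56}. Take
$\kappa_n=\chi^2_{2,1-\eta}$. Under $P$, let
$U\sim\mathrm{Uniform}[-1,1]$, $\bX=(1,U)^\T$, and
$Y=\mathrm{sign}(U-1/2)$. Then $H=\mathrm{diag}(1,1/3)$,
$P\bX Y=(-1/2,3/8)^\T$, and $\beta^*=(-1/2,9/8)^\T$. For
$\beta=(\beta_0,\beta_1)^\T$ near $\beta^*$, errors occur when
$-\beta_0/\beta_1<U<1/2$. Hence $M(\beta)=1/4+\beta_0/(2\beta_1)$ and
$M(\beta^*)=1/36$.

Under $P$, the ellipsoid lies within $O_P(n^{-1/2})$ of $\beta^*$, and the
empirical distribution function of $U$ has uniform error $O_P(n^{-1/2})$.
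Together with Lemma \ref{lem}, this gives
\[
\Delta_n\triangleq\sqrt n\,\sup\{|m-1/36|:m\in\mathfrak J_{n,1-\omega}\}
=O_P(1).
\]
Fix $K>0$ and let $Q_n$ be the point mass at
$\bx=(1,K^{1/2}n^{5/4})^\T$, $y=1$. Up to terms of order $o(n^{-1/2})$, we
have $P_n\bX Y=P\bX Y$ and $P_n\bX\bX^\T=\mathrm{diag}(1,1/3+K/\sqrt n)$.
So (A3) holds with $\ell=(0,-27K/8)^\T$, (B1) holds by (i), and
\[
m_n=\frac1{36}-\frac{2K}{3\sqrt n}+o(n^{-1/2}).
\]
For large $n$ the coverage under $P_n$ is thus at most
$P(\Delta_n\ge K/2)+n^{-2}$. The law of $\Delta_n$ under $P$ does not
involve $K$, so the limit superior of the coverage tends to zero as
$K\to\infty$.

\end{document}
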